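# HOW MUCH DATA DOES SMOOTHED SPO+ NEED? EXPONENTIAL LOWER BOUNDS FOR ENTROPIC SMOOTHING AT BOUNDED SCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) smooth the SPO+ loss entropically, test whether its minimiser differs from least squares, and step between the two fits. We bound what a better smoothing scale $\epsilon$ or a better step can achieve. Our examples are shortest-path problems with $d$ arcs, independent Gaussian noise of fixed variance and at most three features. In one misspecified model, the smoothed population target makes optimal decisions at every $\epsilon\le1$. Yet from order $\log d$ up to $\exp(d^{1-\eta})$ observations, for any fixed $\eta>0$, every such scale and every nonnegative step leaves excess regret of order $d$ with high probability. At a fixed scale the smoothed fit fails up to $e^{\Omega(d)}$ observations even under correct specification, where least squares needs $O(\log d)$. In the local limit experiment at a fixed scale, the test and the Stein rule can also lose a factor $e^{\Omega(d)}$. Under correct specification, we determine the worst-case asymptotic risk over 0/1 polytopes in an entropy-regularised decision geometry: it is $\exp(\Theta(d/\epsilon^2))$ for scales from a constant up to order $\sqrt{d/\log d}$. Log-barrier smoothing instead has a polynomial sample bound, under correct specification, symmetric noise and boundedness conditions. The lower bounds are for large $d$, with small constants.

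## 1 INTRODUCTION

Our running example is a driver who chooses between two routes. Route A has $L$ forks and route B has $2L$, and at each fork the driver takes one of two lanes. The best path on average follows A. Once the day's costs are known, however, the best path almost always follows B, which offers twice as many chances of a lucky lane. The SPO+ loss (Elmachtoub & Grigas, 2022) learns through these hindsight solutions, so it may learn very little about the route that should be driven.

Anonymous (2026), henceforth *the source*, replaces the hindsight solution by a Gibbs average at a scale $\epsilon$. It measures the gap between the resulting fit and least squares in the Hessian of the decision loss. That gap gives both a test of decision adequacy and a James-Stein step between the fits.

Three questions remain there. How should the scale be chosen? Would a different step, perhaps one beyond the decision-focused fit, do better? Does the regret geometry always discount the directions in which the smoothed loss is flat? Remark S8(iii) of the source proposes this last mechanism and marks it as unproved.

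The two routes give a limit for each question. Smoothing puts positive weight on A in every observation, but a handful of observations carry nearly all of that weight, even in an exponentially large sample. The fit then copies their noise.

**Contributions.** (1) A finite-sample lower bound on true regret in a misspecified Gaussian model, simultaneous over nonnegative steps and bounded scales, and a bound for the smoothed fit under correct specification (Section 4.1). (2) Exponential lower bounds for the test and the rule in the source's limit experiment (Section 4.2). (3) An upper bound that matches the order of the exponent in the Gibbs geometry, for scales bounded away from zero, and locates the scale at which the worst case becomes polynomial (Section 4.3). (4) An exponential separation between entropic and barrier smoothing under correct specification (Section 4.4).

## 2 Setting

We observe $n$ i.i.d. pairs of a context and a cost vector $c\in\mathbb R^d$, with features $\phi\in\mathbb R^{q_0}$ and conditional mean $m$. A prediction $\hat c=\Theta\phi$, with $\theta=\operatorname{vec}\Theta$, gives the decision $x^*(\hat c)\in\arg\min_{x\in X}\hat c^\top x$ over a polytope $X$. Its *excess regret* is
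$$\mathcal R(\theta)=\mathbb E\big[m^\top(x^*(\Theta\phi)-x^*(m))\big].$$
All parameters are restricted to the identified coordinates, the direction space of $X$.

**The fits and the path.** Let $z_\epsilon(w)=-\epsilon\log\sum_v e^{-w^\top v/\epsilon}$, summed over the vertices, and let $x_\epsilon=\nabla z_\epsilon$. The fit $\hat\theta_{I,\epsilon}$ minimises the sample average of
$$\ell_\epsilon=-z_\epsilon(2\hat c-c)+2\hat c^\top x_\epsilon(c)-z_\epsilon(c).\tag{1}$$
Its population target $\theta^*_\epsilon$ is unique, and is the true parameter under correct specification with symmetric noise (source, Lemma S1). With $\hat\theta_E$ the least-squares fit, put $\hat\Delta=\hat\theta_{I,\epsilon}-\hat\theta_E$ and $\theta_\epsilon(\lambda)=\hat\theta_E+\lambda\hat\Delta$. The asymptotic covariances of $\hat\theta_E$, $\hat\theta_{I,\epsilon}$ and $\hat\Delta$, as $n\to\infty$ with $d$ fixed, are $V_{EE}$, $V_{II}$ and $V_\Delta$.

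**The geometries.** Under correct specification, let $W_0$ be the Hessian of $\mathbb E[c^\top x_\epsilon(\Theta\phi)]$ at the true parameter. The source's *regret geometry* $W$ is its positive semidefinite part. The $W$-risk of an estimator with scaled limit error $E$ is $\mathbb E[E^\top WE]$. We also use the *Gibbs geometry*
$$G=\mathbb E\big[\phi\phi^\top\otimes(-\nabla^2z_\epsilon(m))\big].$$
It is the Hessian of the same decision loss minus $\epsilon$ times the entropy of the predicted Gibbs law, and it needs no projection.

**The test and the rule.** The statistic is $T_W=n\hat\Delta^\top W\hat\Delta$, and $\tau_W=\operatorname{tr}(WV_\Delta)$. Under isotropic Gaussian noise the source's rule SURE takes, in the limit, the step $\hat\lambda=(1-\tau_W/T_W)_+$. Its variants SURE-safe and JS-W take steps at least this large (source, Theorem S6 and Corollary S6-JS).

## 3 THE NETWORK

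### 3.1 Two routes

Two disjoint chains join an origin to a destination. Chain A has $L$ stages and chain B has $2L$. Each stage consists of two parallel arcs, labelled $+$ and $-$, so $d=6L$. Every arc carries independent $\mathcal N(0,2)$ noise.

Let $g_j$ be half the cost of the $-$ arc minus half that of the $+$ arc at stage $j$ of A. Define $b_k$ in the same way on B. Let $t$ be half the total arc cost of B minus half that of A.

The identified coordinates are $y=(t,g,b)$. Up to a common constant, a path with lane signs $s$ costs $-t-s^\top g$ on A and $-s^\top b$ on B. Given the context, the coordinates of $y$ are independent Gaussians. Each has variance one, except $t$, which has variance $\sigma_t^2=3L$.

### 3.2 What the fit matches

Put $\psi(x)=\epsilon\log(2\cosh(x/\epsilon))$ and $\operatorname{expit}(x)=1/(1+e^{-x})$, and define
$$\Lambda=t+\sum_{j\le L}\psi(g_j)-\sum_{k\le 2L}\psi(b_k),\qquad p=\operatorname{expit}(\Lambda/\epsilon).$$
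Here $p$ is the Gibbs weight of route A. The loss (1) equals $h(2\hat y-y)-2\hat y^\top\nabla h(y)+h(y)$, where
$$h=\sum_k\psi(b_k)+\epsilon\log(1+e^{\Lambda/\epsilon}),\qquad \partial_th=p,\qquad \partial_{g_j}h=p\tanh(g_j/\epsilon).$$
A tilde denotes evaluation at the reflected observation $\tilde y_i=2\hat y_i-y_i$. Every empirical minimiser satisfies
$$\sum_i\phi_i(p_i-\tilde p_i)=0,\qquad \sum_i\phi_i\big(p_i\tanh(g_{ij}/\epsilon)-\tilde p_i\tanh(\tilde g_{ij}/\epsilon)\big)=0.\tag{2}$$
The lanes of A are therefore fitted to an average with weights $p_i$. When $\Lambda<0$, the logarithms of these weights fluctuate by order $\sqrt L/\epsilon$.

## 4 Results

Below, $c_0$ and $C_0$ are positive absolute constants and $d=6L$ is sufficiently large. Proofs are in Appendix A.

### 4.1 Can a scale or a step repair the fit?

Not at bounded scales. Let $z$ be uniform on $\{0,1,2\}$, let $\phi=(1,z)$, and set
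$$\mathbb E[t\mid z]=-7zL,\qquad \mathbb E[g_j\mid z]=\mu_z,\qquad \mathbb E[b_k\mid z]=0.$$
The model $P_{\rm cor}$ has $\mu=(\frac12,\frac12,\frac12)$ and is correctly specified. The model $P_{\rm mis}$ has $\mu=(\frac12,-\frac32,\frac12)$. Both can be realised with all mean arc costs in $[-16,16]$. In both, the optimal decision is A with every $+$ lane at $z=0$, and any path of B otherwise. Define
$$\mathcal R_\epsilon=\mathcal R(\hat\theta_{I,\epsilon})\ \text{ under }P_{\rm cor},\qquad \mathcal R_\epsilon=\inf_{\lambda\ge0}\mathcal R(\theta_\epsilon(\lambda))\ \text{ under }P_{\rm mis}.$$

**Theorem 1 (regret at finite samples).** *Let $n\ge C_0\log d$. Parts (a) and (b) hold under both models.*

*(a) One scale. For every $\epsilon>0$ with $(1+\epsilon^2)\log n\le c_0d$, we have $\mathcal R_\epsilon\ge c_0d$ with probability at least $0.9$.*

*(b) All scales at once. For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, if $(1+\bar\epsilon^2)\log n\le d^{1-\eta}$, then*
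$$\Pr\Big(\inf_{0<\epsilon\le\bar\epsilon}\mathcal R_\epsilon\ge c_\eta d\Big)\to1\qquad\text{as }d\to\infty.$$

*(c) What is attainable. We have $\mathcal R(\theta_\epsilon^*)=0$ for every $\epsilon$ under $P_{\rm cor}$, and for every $\epsilon\le1$ under $P_{\rm mis}$. With probability at least $1-1/d$, least squares has zero excess regret under $P_{\rm cor}$. Under $P_{\rm mis}$ the same holds for least squares on the observations with $z\ne1$.*

In words: under $P_{\rm mis}$, decision-focused training would remove all excess regret in the population. In the sample, the whole path has excess regret of order $d$, the largest order possible here. Part (b) covers the source's data-dependent scale and its extrapolating variant. It also covers cross-validation of both parameters, and an oracle that picks them by true regret.

### 4.2 Does the regret geometry protect the test and the rule?

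Not in general. The geometry $W$ is evaluated at the mean costs, while the curvature of the loss is averaged over the noisy costs. These can favour different routes.

**Theorem 2 (the limit experiment).** *Let $\epsilon\ge1/d$ and suppose $N:=d/(1+\epsilon^2)\ge C_0\log d$. There is a correctly specified model on the network, depending on $\epsilon$ and with three bounded features, for which $\rho_E:=\operatorname{tr}(WV_{EE})>0$ and the following hold.*

*(a) The fit. $\operatorname{tr}(WV_{II})\ge e^{c_0N}\rho_E$ and $\operatorname{tr}(GV_{II})\ge e^{c_0N}$.*

*(b) The rule. SURE, SURE-safe and JS-W each have $W$-risk at least $e^{c_0N}\rho_E$.*

*(c) The test. There is a perturbation of the mean, of order $n^{-1/2}$, under which $\sqrt n\hat\Delta\to_d\mathcal N(\delta,V_\Delta)$ with*
$$\delta^\top W\delta\ge e^{c_0N}\rho_E,\qquad \operatorname{TV}\big(\mathcal N(\delta,V_\Delta),\mathcal N(0,V_\Delta)\big)\le e^{-c_0N}.$$
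*Every level-$\alpha$ test based on the limiting gap thus has power at most $\alpha+e^{-c_0N}$. A $z$-test of one sample mean has noncentrality at least $e^{c_0N}$ against the same perturbation.*

In words: the source's additive oracle inequality stands, but at a fixed scale its rules satisfy no multiplicative version with a subexponential factor. Its test can miss a squared bias that is exponentially larger than the null risk of least squares. Reweighting the gap cannot help, since (c) covers every geometry.

### 4.3 How large must the scale be?

For a polynomial worst case in the Gibbs geometry, it must be of order $\sqrt{d/\log d}$.

**Theorem 3 (upper bound for entropic smoothing).** *Let $X$ be any polytope of Euclidean diameter $D>0$. Let $c=\Theta_0\phi+e$, with $e\sim\mathcal N(0,\sigma^2I)$ independent of $\phi$, $\mathbb E|\phi|^4<\infty$ and $\mathbb E\phi\phi^\top\succ0$. Then*
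$$V_{II}\preceq\frac{\sigma^2D^2}{4\epsilon}\exp\Big(\frac{\sigma^2D^2}{\epsilon^2}\Big)\,G^{-1}.$$

A 0/1 polytope has $D^2\le d$, so Theorems 2(a) and 3 give the following.

**Corollary 1 (the threshold scale).** *Let $M(d,\epsilon)$ be the supremum of $\operatorname{tr}(GV_{II})$ over 0/1 polytopes in $\mathbb R^d$ and the models of Theorem 3 with $\sigma^2=2$ and three features. For fixed $\epsilon_1>0$,*
$$\log M(d,\epsilon)\asymp d/\epsilon^2\qquad\text{for }\ \epsilon_1\le\epsilon\le c_0\sqrt{d/\log d},$$
*with constants depending only on $\epsilon_1$. Along scales $\epsilon_d\ge1/d$, the quantity $M(d,\epsilon_d)$ is polynomially bounded if and only if $\epsilon_d=\Omega(\sqrt{d/\log d})$.*

In words: a fixed multiple of the noise level, which is the source's convention, is too small a scale in the worst case.

### 4.4 Does the kind of smoothing matter?

Yes, exponentially. Suppose $X$ is given within its affine hull by $k$ inequalities whose slacks $s_i(x)$ are positive on its relative interior. Barrier smoothing replaces $z_\epsilon$ in (1) by
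$$z_\beta(w)=\min_x\Big[w^\top x-\beta\sum_{i\le k}\log s_i(x)\Big].$$
The source treats this choice as exploratory. Write $\|w\|_X=\max_{x,x'\in X}w^\top(x-x')$.

**Theorem 4 (barrier smoothing).** *Let $c=\Theta_0\phi+e$ with $e$ symmetric given $\phi$. Suppose $\mathbb E\phi\phi^\top=I$ and, almost surely, $|\phi|\le B$, $\|\Theta_0\phi\|_X\le R$ and $\mathbb E[\|e\|_X\mid\phi]\le R$. For $\beta>0$ and $\eta\in(0,1)$ put*
$$r_n=32k^2\,\frac{(\beta+2R)^2}{\beta}\sqrt{\frac{q_0}{n\eta}}.$$
*If $r_n<R/(2B)$, the barrier-smoothed fit has excess regret at most $r_n$ with probability at least $1-\eta-q_0e^{-n/(16B^2)}$.*

In words: under $P_{\rm cor}$ we have $k=d$ and $R=O(d)$, so for $\beta\le1$ a sample of size $O(d^8/\beta^2)$ brings the excess regret below one with probability $0.9$. This remains polynomial when the scale is inverse polynomial. At such scales the entropic fit needs exponentially many observations.

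## 5 Related work

**The theory this extends.** Hu et al. (2022) show that estimating first can give faster regret rates. Elmachtoub et al. (2023) prove its asymptotic dominance under correct specification, and Lan et al. (2025) treat local misspecification. These works compare the two-stage fit with minimisation of the decision loss itself. Our bounds concern the dimension dependence of a convex surrogate, and of the test and path built on it.

**The nearest neighbours.** Liu & Grigas (2021) give a calibration bound for SPO+ on polytopes whose constant is exponentially small in $d$. Osokin et al. (2017) show that consistent structured surrogates can have exponentially small calibration functions. A flat population risk does not by itself make an exact empirical minimiser inaccurate, because the score may be small too. Theorem 1 proves failure of the minimiser under isotropic Gaussian noise, uniformly over scales and steps. Among recent works, Xu et al. (2026) study identification and growth of the SPO+ risk, and Ye et al. (2026) obtain upper bounds in terms of an intrinsic dimension. We know of no earlier lower bound in terms of the smoothing scale.

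**Weight collapse and barriers.** The concentration of exponential weights on a few observations is familiar from particle filters and importance sampling (Bengtsson et al., 2008; Chatterjee & Diaconis, 2018), and Lemma A1 is a version of it. The added step is Lemma A2, which turns collapse into wrong decisions without locating the fit or its reflected weights. Log barriers are used to keep actions from being neglected in policy optimisation (Agarwal et al., 2021), and to smooth decision-focused learning in Mandi & Guns (2020). The geometry behind Theorem 4 is standard interior-point theory (Nesterov & Nemirovskii, 1994).

## 6 Limitations and what changes in practice

**What the bounds are.** They are worst-case statements for large $d$, with very small constants that we have not optimised. We ran no experiments, and the bounds do not explain the source's small benchmarks. They concern exact, unpenalised minimisers with $\epsilon>0$, and do not cover ridge penalties or early stopping.

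**What is matched.** Corollary 1 matches the order of the exponent in $G$. We claim no upper bound in $W$, because taking a positive part does not preserve matrix inequalities. Theorem 4 assumes correct specification, and we have not proved that the barrier succeeds under $P_{\rm mis}$.

**What changes in practice.** The proofs suggest a diagnostic. For each arc that the fitted decisions use, compute its Gibbs weights $w_i$ across the training costs and the effective sample size $(\sum_iw_i)^2/\sum_iw_i^2$. A small value is a reason to distrust both the fit and a non-rejection, and to try a barrier.

## REFERENCES

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22, 2021.

Anonymous. Should you train for decisions? A decision-adequacy test and Stein shrinkage for predict-then-optimize. Submitted to ICLR 2027, 2026.

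T. Bengtsson, P. Bickel, and B. Li. Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. *IMS Collections*, 2, 2008.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

A. Elmachtoub and P. Grigas. Smart "Predict, then Optimize". *Management Science*, 68, 2022.

A. Elmachtoub, H. Lam, H. Zhang, and Y. Zhao. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833, 2023.

Y. Hu, N. Kallus, and X. Mao. Fast rates for contextual linear optimization. *Management Science*, 68, 2022.

H. Lan, L. Liao, A. Elmachtoub, C. Kroer, H. Lam, and H. Zhang. The bias-variance tradeoff in data-driven optimization: A local misspecification perspective. *NeurIPS*, 2025.

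H. Liu and P. Grigas. Risk bounds and calibration for a smart predict-then-optimize method. *NeurIPS*, 2021.

J. Mandi and T. Guns. Interior point solving for LP-based prediction+optimisation. *NeurIPS*, 2020.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

A. Osokin, F. Bach, and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.

A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4, 1953.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

J. Xu, C. Mou, K. Liu, D. Xu, and Y. Zhang. Geometric identification in predict-then-optimize learning. arXiv:2609.33472, 2026.

Y. Ye, S. Amin, and A. Ozdaglar. Learning decision-sufficient representations for linear optimization. arXiv:2603.18551, 2026.

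## A STATEMENTS AND PROOFS

### A.1 Notation and cited tools

In A.1 to A.4, $c$ and $C$ denote positive absolute constants that may change from line to line. The variable $Z$ is standard normal, with tail function $\bar\Phi$. For an $\ell$-Lipschitz function $F$ of a standard Gaussian vector and $r\ge0$, we use three facts (Boucheron et al., 2013).

- **(G1)** Each tail of $F-\mathbb EF$ beyond $r$ has probability at most $e^{-r^2/(2\ell^2)}$.
- **(G2)** If $\Pr(F>0)=\bar\Phi(x)$ with $x\ge0$, then $\Pr(F>r)\le\bar\Phi(x+r/\ell)\le e^{-r^2/(2\ell^2)}\Pr(F>0)$.
- **(G3)** $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.

We also use $e^x/2\le\operatorname{expit}(x)\le e^x$ for $x\le0$. For $x\ge0$ we use $\tanh x\ge x/(1+x)$ and $\bar\Phi(x)\ge ce^{-x^2}$.

The function $\psi$ is 1-Lipschitz and increasing in $|x|$, and $0\le\partial_\epsilon\psi\le\log2$. Given the context, $\Lambda=\sigma_tZ_0+F$, with $Z_0$ standard normal and $F$ a function of the independent vector $(g,b)$. As functions of standardised noise, $F$ is $\sqrt{3L}$-Lipschitz and $\Lambda$ is $\sqrt{6L}$-Lipschitz.

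In the models of Theorem 1, put $\bar\Lambda_z=\mathbb E[\Lambda\mid z]$. The remainder $\psi(x)-|x|$ is nonnegative and decreasing in $|x|$, and $|Z+\frac12|$ is stochastically larger than $|Z|$. Hence, for every $\epsilon$,
$$\bar\Lambda_0\le\big(\sqrt{5/4}-2\sqrt{2/\pi}\big)L\le-0.4L,\qquad \bar\Lambda_1,\bar\Lambda_2\le\bar\Lambda_0-5L.\tag{3}$$
The second comparison also holds pathwise when the contexts share their noise, because $|\mu_z-\mu_0|\le2$.

### A.2 Collapse of the weights and its effect

**Lemma A1 (a few observations carry the weight).** *Take at most $n$ independent copies of $\sigma_tZ+F$, with $F$ independent of $Z$, ordered as $\Lambda_{(1)}\ge\Lambda_{(2)}\ge\cdots$. Let $T,u>0$ satisfy $\gamma:=\sigma_t/(T\sqrt{2u})>1$. For every integer $K\ge1$ and $x>0$,*
$$\Pr\Big(\sum_{k>K}e^{(\Lambda_{(k)}-\Lambda_{(1)})/T}>x\Big)\le ne^{-u}+\frac{K!}{x(\gamma-1)^K}.$$

*Proof.* Let $S(v)=\Pr(\Lambda>v)$. Conditioning on $F$ gives $-S'(v)=\mathbb E[Z\mathbf 1\{\Lambda>v\}]/\sigma_t$. By Jensen's inequality, $\exp(s\,\mathbb E[Z\mid\Lambda>v])\le e^{s^2/2}/S(v)$ for every $s>0$. Optimising in $s$ gives
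$$(-\log S)'\le\sqrt{-2\log S}\,/\sigma_t.$$
The variables $E_i=-\log S(\Lambda_i)$ are independent standard exponentials. All are at most $u$ except with probability $ne^{-u}$, and in that case
$$(\Lambda_{(1)}-\Lambda_{(k)})/T\ge\gamma(E_{(1)}-E_{(k)}).$$
The spacings $E_{(j)}-E_{(j+1)}$ are independent exponentials of rate $j$ (Rényi, 1953). Therefore
$$\mathbb Ee^{-\gamma(E_{(1)}-E_{(k)})}=\pi_k:=\prod_{j<k}\frac j{j+\gamma}.$$
The identity $(\gamma-1)\pi_{k+1}=k\pi_k-(k+1)\pi_{k+1}$ telescopes to $\sum_{k>K}\pi_k\le K\pi_K/(\gamma-1)\le K!/(\gamma-1)^K$. Markov's inequality finishes the proof. □

For the next lemma, let $I_0=\{i:z_i=0\}$, $P=\sum_{i\in I_0}p_i$ and $P'=\sum_iz_ip_i$. For $I\subset I_0$ define
$$J_I=\{j:g_{ij}\le-2\text{ for all }i\in I\},\qquad\chi(x)=\mathbf 1\{x\ge0\}\max(1,x/2).$$

**Lemma A2 (the fit copies their noise).** *Let $\phi=(1,z)$, and suppose that a nonempty $I\subset I_0$ satisfies:*

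*(i) $\sum_{i\in I_0\setminus I}p_i\le0.01P$;*

*(ii) $P'\le0.01P\tanh(2/\epsilon)$;*

*(iii) $\sum_{j\in J_I}\chi(g_{ij}+\frac12)\le0.9|J_I|$ for every $i\in I_0\setminus I$.*

*Then every solution of (2) predicts $\hat g_j<-\frac14$ at $z=0$ for at least $0.05|J_I|$ stages.*

*Proof.* The slope component of the first equation in (2) gives $\sum_iz_i\tilde p_i=P'$, so $\sum_{i\notin I_0}(p_i+\tilde p_i)\le2P'$. Its intercept component gives $\sum_{i\in I_0}\tilde p_i\le P+P'\le1.01P$.

Put $f(x)=\tanh(x/\epsilon)/\tanh(2/\epsilon)$. This function is odd and increasing, and $f\le\chi$ by concavity on $[0,\infty)$. The intercept component of the second equation in (2), with (ii), gives for every $j$
$$\sum_{i\in I_0}\big[p_if(g_{ij})+\tilde p_if(g_{ij}-2\hat g_j)\big]\ge-0.02P.$$

Let $J^+=\{j\in J_I:\hat g_j\ge-\frac14\}$, and fix $j\in J^+$. A term with $i\in I$ is at most $-p_i$. Any other term is at most $(p_i+\tilde p_i)\chi(g_{ij}+\frac12)$. By (i),
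$$0.97P\le\sum_{i\in I_0\setminus I}(p_i+\tilde p_i)\,\chi(g_{ij}+\tfrac12).$$
Sum over $j\in J^+$, using $\chi\ge0$ and (iii). This gives $0.97|J^+|\le1.02\cdot0.9\,|J_I|$, so $|J^+|\le0.95|J_I|$. □

### A.3 Proof of Theorem 1

**Least squares.** Except with probability $Ce^{-cn}$, the context frequencies are within a small fixed distance of $1/3$. Given the contexts, each fitted value is Gaussian with variance $O(1/n)$, or $O(L/n)$ for $t$, whose fit is unbiased. So, except with probability $Cde^{-cn}\le1/d$, all fitted values of $g_j$, $b_k$ and $t/L$ are within $0.01$ of their population values. The same argument applies to the fit without $z=1$.

The two least-squares fits in (c) both have the mean of $P_{\rm cor}$ as their population value, and errors of this size leave the decisions optimal. Under $P_{\rm mis}$, the full least-squares fit of $g_j$ has population value $-1/6$. Hence, on the same event,
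$$-\tfrac14<\hat g_{E,j}<0\quad\text{at }z=0\text{ for every }j.\tag{4}$$

**Parts (a) and (b).** We verify Lemma A2 with these choices.

- For (a), take $\bar\epsilon=\epsilon$, the grid $\{\epsilon\}$, $K=1$ and $u=\log n+5$.
- For (b), take the grid $\{k/L:1\le k\le\lceil L\bar\epsilon\rceil\}$, $K=\lceil4/\eta\rceil$ and $u=\log n+2\log d$. This grid has at most $d^{3/2}$ points.

In both cases put $T=1+\bar\epsilon$. For small $c_0$ and large $d$, we have $T\le1+\sqrt d$ and $\log n\le L/T$. Condition on the contexts. The set $I_0$ is nonempty with probability tending to one.

*Step 1: condition (iii).* For fixed $I\subset I_0$ with $1\le|I|\le K$, the size $|J_I|$ is binomial with mean at least $\bar\Phi(5/2)^KL$. The other observations are independent of $J_I$, and for $i\in I_0\setminus I$,
$$\mathbb E\chi(g_{ij}+\tfrac12)=1-\bar\Phi(1)+\tfrac12\mathbb E(Z-1)_+<0.89.$$
This variable has a finite moment generating function. By Chernoff and union bounds, every such $I$ satisfies (iii) and $|J_I|\ge\bar\Phi(5/2)^KL/2$, except with probability $2Kn^{K+1}e^{-c_KL}=o(1)$.

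*Step 2: concentration on the grid.* By (G1), at every grid point all observations satisfy $|\Lambda_i-\bar\Lambda_{z_i}|\le0.1L$, except with probability $2d^{3/2}ne^{-L/1200}=o(1)$.

*Step 3: collapse on the grid.* At each grid point, apply Lemma A1 to $I_0$ with $x=10^{-4}$. In (a), $\gamma^2\ge1/(48c_0)$, so the failure probability is below $0.05$ for small $c_0$. In (b), $\gamma^2\ge d^\eta/(24\log d)$. The failure probability summed over the grid is then $O_\eta(d^{-1/2}(\log d)^{K/2})=o(1)$.

*Step 4: conditions (i) and (ii).* Work on the events above. Round $\epsilon$ up to the grid. Let $I$ index the $\min(K,|I_0|)$ largest values of $\Lambda_i$ in $I_0$ at that grid point, with $i_1$ the largest.

Returning to $\epsilon$ changes each $\Lambda_i$ by an amount in $[-\log2,2\log2]$. Thus all $\Lambda_i$ remain negative by (3), and
$$\sum_{i\in I_0\setminus I}e^{(\Lambda_i-\Lambda_{i_1})/T}\le8\cdot10^{-4}.$$
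Each exponent is negative, so replacing $T$ by $\epsilon\le T$ decreases the sum. Since $e^{\Lambda_i/\epsilon}/2\le p_i\le e^{\Lambda_i/\epsilon}$, condition (i) follows.

By (3), every observation outside $I_0$ has $\Lambda_i\le\Lambda_{i_1}-4L$. For large $d$ this gives condition (ii):
$$P'/P\le4ne^{-4L/T}\le4e^{-3L/T}\le0.01/T\le0.01\tanh(2/\epsilon).$$

*Step 5: regret.* Lemma A2 yields at least $k_*=\bar\Phi(5/2)^KL/40$ stages with $\hat g_j<-\frac14$ at $z=0$. Under $P_{\rm mis}$, (4) shows that $\hat g_{E,j}+\lambda(\hat g_j-\hat g_{E,j})<0$ at these stages for every $\lambda\ge0$. At $z=0$, a decision on A therefore loses at least $k_*$, and a decision on B loses $L/2\ge k_*$. Hence $\mathcal R_\epsilon\ge k_*/3$.

**The population target in (c).** Under $P_{\rm cor}$ the claim is Fisher consistency. Consider $P_{\rm mis}$ with $\epsilon\le1$. By uniqueness and symmetry, the target predicts $b=0$, a common value $u_z$ for all $g_j$, and a value $v_zL$ for $t$.

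Let $A(a,\nu)=\mathbb Ep$ and $Q(a,\nu)=\mathbb E[p\tanh(g_1/\epsilon)]$ when $t,g_j,b_k$ have means $aL,\nu,0$. The function $A$ increases in $a$ and in $|\nu|$, and $A(a,\nu)\le A(a+|\nu-\nu'|,\nu')$. Write $A_z,Q_z$ for the values at context $z$. The reflected observation has the same noise law, with
$$\tilde a_z=2v_z+7z,\qquad\tilde\nu_z=2u_z-\mu_z,$$
and corresponding values $\tilde A_z,\tilde Q_z$.

We first bound the effect of a shift. Pointwise,
$$\operatorname{expit}\big((\Lambda-L/2)/\epsilon\big)\le2e^{-L/4}\operatorname{expit}(\Lambda/\epsilon)+\mathbf 1\{\Lambda>L/4\}.$$
At $z=0$ we have $\Pr(\Lambda>0)\le2A_0$, and (G2) applies by (3) and (G1). Thus
$$A(-\tfrac12,\tfrac12)\le\zeta A_0,\qquad\zeta:=2e^{-L/4}+2e^{-L/192}.\tag{5}$$
The pathwise form of (3) then gives $A_1,A_2\le\zeta A_0$. The population version of (2) now yields
$$\tilde A_1+2\tilde A_2\le3\zeta A_0,\qquad|\tilde A_0-A_0|\le6\zeta A_0,\qquad|\tilde Q_0-Q_0|\le6\zeta A_0.\tag{6}$$

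*The lanes at $z=0$.* Conditioning on $|g_1|$ gives
$$Q(a,\nu)=\mathbb E\big[p\tanh(|g_1|/\epsilon)\tanh(\nu|g_1|)\big],$$
which has the sign of $\nu$. At $\nu=\frac12$ all three factors increase in $|g_1|$, so Chebyshev's association inequality gives $Q_0\ge cA_0$. By (6), $\tilde Q_0>0$. Hence $\tilde\nu_0>0$ and $u_0>\frac14$.

*The route at $z=0$.* Suppose $v_0+u_0\le0$, so that $\tilde a_0\le-\tilde\nu_0-\frac12$. Then $\tilde A_0\le A(-\frac12,\frac12)$, by monotonicity if $\tilde\nu_0\le\frac12$ and by the shift inequality otherwise. This contradicts (5) and (6), so route A is chosen.

*The route at $z\ge1$.* Suppose $v_z+|u_z|\ge0$. Then $\tilde a_z+|\tilde\nu_z|\ge5.5$. Since $\psi(x)\ge|x|$ and $2\mathbb E\psi(Z)\le3$, we get $\mathbb E\tilde\Lambda\ge2.5L$. By (G1), $\tilde A_z\ge\frac14$, contradicting (6). So route B is chosen, and every decision is optimal. □

### A.4 Proof of Theorem 2

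**The model.** Put $a=\mathbb E\psi(Z)-\psi(0)=\epsilon\,\mathbb E\log\cosh(Z/\epsilon)$. Then
$$c/(1+\epsilon)\le a\le\min\{1,1/(2\epsilon)\},\qquad a^2L\asymp N.$$
Let $z$ be uniform on $\{0,1,2\}$, let $\omega$ be independent and uniform on $[-1,1]$, and take $\phi=(1,z,\omega)$. Give $g_1$ and $g_2$ mean $\omega$, give $t$ mean $(\psi(0)+a/2-7z)L$, and give all other coordinates mean zero. Writing $y=\bar y+e$ for mean and noise,
$$\Lambda(\bar y)=(a/2-7z)L+O(1),\qquad\mathbb E[\Lambda\mid z,\omega]=-(a/2+7z)L+O(1),\tag{7}$$
where both remainders lie in $[0,2]$. Since $1/d\le\epsilon\le\sqrt d$ and $N\ge C_0\log d$, a factor $e^{cN}$ absorbs any fixed power of $d$, $\epsilon$ or $1/\epsilon$ when $C_0$ is large.

**Reduction to one block.** Rescale $t$ by $\sigma_t$. The noise is then standard normal, and the coordinates are orthonormal up to a common factor. Both fits are asymptotically linear in their scores (source, proof of Theorem 1-S; van der Vaart, 1998, Theorem 5.23). Gaussian integration by parts gives $V_{IE}=V_{EE}$ for their cross-covariance. Hence $V_\Delta=V_{II}-V_{EE}$, and the limiting gap is independent of the least-squares limit.

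Let $\xi=(g_1-g_2)/\sqrt2$, which is standard normal in every context. Exchanging stages 1 and 2 preserves the model and $h$, and changes the sign of $\xi$. All covariance matrices therefore split into a block for the three coefficients of $\xi$ and a block for the rest. Define
$$f=\partial_\xi h=p\Psi,\qquad\Psi=\frac{\tanh(g_1/\epsilon)-\tanh(g_2/\epsilon)}{\sqrt2},\qquad s=\frac{f(\bar y+e)-f(\bar y-e)}2.$$
Conditionally on the context, put $H=\mathbb E\partial_\xi f=\mathbb E[f\xi]=\mathbb E[s\xi]>0$ and $S=\mathbb Es^2$. The values $f(\bar y+e)$ and $f(\bar y-e)$ have opposite signs, so $S\ge\frac12\mathbb Ef^2$.

On the $\xi$ block, the smoothed fit has influence function $\bar H^{-1}\phi s$, with $\bar H=\mathbb E[H\phi\phi^\top]$. That of least squares is $\Omega^{-1}\phi\xi$, with $\Omega=\mathbb E\phi\phi^\top$.

**The variance.** Fix a context. Let $r=aL/8$ and $\mathcal A=\{\sigma_tZ_0>r\}\cup\{F>-2r\}$. By (7) and (G1), $\Pr(\mathcal A)\le2e^{-r^2/(6L)}\le e^{-cN}$.

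Off $\mathcal A$ we have $p\le e^{(r+F)/\epsilon}$. On $\{\sigma_tZ_0\ge2r,\ F\le-2r\}$ we have $p\ge\frac12e^{(2r+F)/\epsilon}$. Since $Z_0$ is independent of $(F,\Psi)$,
$$\mathbb E[f^2\mathbf 1_{\mathcal A^c}]\le\frac{4e^{-2r/\epsilon}}{\bar\Phi(2r/\sigma_t)}\,\mathbb Ef^2\le Ce^{-r/\epsilon}\,\mathbb Ef^2.$$
The last step uses $4r^2/\sigma_t^2=ra/6\le r/\epsilon$. Also $r/\epsilon\ge a^2L/4$. By Cauchy-Schwarz,
$$H\le\big(\mathbb E[f^2\mathbf 1_{\mathcal A^c}]\big)^{1/2}+(\mathbb Ef^2)^{1/2}\big(3\Pr(\mathcal A)\big)^{1/4}.$$
Thus $S\ge\Gamma H^2$ in every context, where $\Gamma=e^{c_1N}$ for an absolute constant $c_1>0$.

The matrix Cauchy-Schwarz inequality gives $\mathbb E[H^2\phi\phi^\top]\succeq\bar H\Omega^{-1}\bar H$. On the $\xi$ block, therefore,
$$V_{II}\succeq\Gamma\,\Omega^{-1},\qquad V_\Delta\succeq c\,\Gamma I.\tag{8}$$

**The geometries.** For real $x$ we have $\partial_\xi^2h(x\bar y)=p(x\bar y)\psi''(x\omega)$. So the $\xi$ blocks of $G$ and $W_0$ are $\mathbb E[p(\bar y)\psi''(\omega)\phi\phi^\top]$ and $\mathbb E[w\phi\phi^\top]$, where
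$$w=-\frac{d}{dx}\big[p(x\bar y)\psi''(x\omega)\big]_{x=1}=-\omega\psi'''(\omega)\mathbf 1\{z=0\}+O(d^Ce^{-cN}).$$
Here (7) gives $|p(\bar y)-\mathbf 1\{z=0\}|\le e^{-cN}$, and the derivative of $p$ carries the factor $p(1-p)$. Moreover,
$$\mathbb E[-\omega\psi'''(\omega)]=\int_0^{1/\epsilon}2x\tanh x\,\operatorname{sech}^2x\,dx\ge cd^{-3/2},\qquad\mathbb E\psi''(\omega)=\tanh(1/\epsilon).$$
Since $W\succeq W_0$, every $v=(v_0,v_1,0)$ in the block with $|v_0|\ge\frac14$ and $|v|\le2$ satisfies
$$v^\top Wv\ge cd^{-3/2},\qquad v^\top Gv\ge cd^{-1/2}.\tag{9}$$
The third derivatives of $h$ are third cumulants of the vertices divided by $\epsilon^2$. Hence $\|W\|\le\|W_0\|\le d^C$, and $0<\rho_E\le d^C$. With $v=(1,0,0)$, inequalities (8) and (9) prove (a). They also give $\tau_W\ge c\Gamma d^{-3/2}$.

**Part (b).** Let $T=\sum_j\lambda_jZ_j^2$ be the null limit of $T_W$. It has at most $3d$ nonnegative weights, which sum to $\tau_W$. By the independence noted above, each rule has risk $\rho_E+\mathbb E[\hat\lambda^2T]$. Cauchy-Schwarz gives
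$$\mathbb E[\hat\lambda^2T]\ge\mathbb E\frac{(T-\tau_W)_+^2}{T}\ge\frac{\big(\mathbb E(T-\tau_W)_+\big)^2}{\tau_W}.$$
Conditioning on the term with the largest weight,
$$\mathbb E(T-\tau_W)_+=\tfrac12\mathbb E|T-\tau_W|\ge\tfrac12\max_j\lambda_j\,\mathbb E|Z^2-1|\ge c\,\tau_W/d.$$
The risk is thus at least $c\,\tau_W/d^2$, which proves (b).

**Part (c).** Add $\Gamma^{1/4}n^{-1/2}\mathbf 1\{z=1\}$ to the mean of $\xi$. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), each limit shifts by the covariance of its influence function with $\Gamma^{1/4}\mathbf 1\{z=1\}\xi$. The shifts vanish outside the block. Least squares shifts by $\Gamma^{1/4}(\frac13,0,0)$.

The function $H$ is even in $\omega$, as changing the signs of $g_1$ and $g_2$ shows. So the smoothed fit shifts by $\Gamma^{1/4}$ times the weighted least-squares line for the points $(0,0),(1,1),(2,0)$, with weights $H_z=\mathbb E[H\mid z]$. That line has slope in $[-1,1]$ and intercept
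$$\frac{2H_1H_2}{H_0H_1+4H_0H_2+H_1H_2}\in\Big[0,\frac{H_1}{2H_0}\Big].$$

To bound $H_0$ from below, note that $f\xi\ge0$ and restrict to the event
$$g_1\in[1,2],\qquad g_2\in[-2,-1],\qquad F\ge-aL,\qquad\sigma_tZ_0\ge aL.$$
By (G1), applied given $g_1$ and $g_2$, it has probability at least $ce^{-a^2L/3}$. On it, $p\ge\frac12$ and $\Psi\xi\ge2/(1+\epsilon)$. Hence $H_0\ge ce^{-a^2L/3}/(1+\epsilon)$.

At $z=1$, splitting at $\Lambda=-7L/2$ gives $\mathbb Ep^2\le e^{-7L/\epsilon}+e^{-49L/48}\le2e^{-a^2L}$. Thus $H_1\le2e^{-a^2L/2}$, and the intercept is at most $1/12$.

It follows that $\delta=\Gamma^{1/4}v$, with $v$ as in (9). By (8) and (9),
$$\delta^\top W\delta\ge c\,\Gamma^{1/2}d^{-3/2},\qquad\delta^\top V_\Delta^{+}\delta\le C\,\Gamma^{-1/2}.$$
Pinsker's inequality bounds the total variation by $\frac12(\delta^\top V_\Delta^+\delta)^{1/2}$. Finally, the standardised sample mean of $\xi$ at $z=1$ has limiting mean $\Gamma^{1/4}/\sqrt3$. □

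### A.5 Proof of Theorem 3

With $p_v$ the Gibbs weights of the vertices,
$$A(w):=-\nabla^2z_\epsilon(w)=\frac1{2\epsilon}\sum_{v,v'}p_v(w)p_{v'}(w)(v-v')(v-v')^\top,\qquad\|A(w)\|\le\frac{D^2}{4\epsilon}.$$
Condition on $\phi$. We have $p_v(m+e)=p_v(m)/Y_v$, where
$$Y_v=\sum_{v'}p_{v'}(m)\exp\big(e^\top(v-v')/\epsilon\big),\qquad\mathbb EY_v\le\exp\big(\sigma^2D^2/(2\epsilon^2)\big).$$
The map $(x,y)\mapsto1/(xy)$ is convex on the positive quadrant. Jensen's inequality therefore gives $\mathbb EA(m+e)\succeq\exp(-\sigma^2D^2/\epsilon^2)A(m)$. Averaging over $\phi$,
$$\bar H:=\mathbb E[\phi\phi^\top\otimes A(m+e)]\succeq\exp(-\sigma^2D^2/\epsilon^2)\,G.$$

Let $s=\frac12(x_\epsilon(m+e)-x_\epsilon(m-e))$. For every $u$, symmetry and (G3) give, conditionally on $\phi$,
$$\mathbb E(u^\top s)^2\le\operatorname{Var}\big(u^\top x_\epsilon(m+e)\big)\le\sigma^2\,\mathbb E|A(m+e)u|^2\le\frac{\sigma^2D^2}{4\epsilon}\,u^\top\mathbb E[A(m+e)]\,u.$$
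The score of (1) is $4\phi\otimes s$ and its expected Hessian is $4\bar H$. Hence
$$V_{II}=\bar H^{-1}\,\mathbb E[\phi\phi^\top\otimes ss^\top]\,\bar H^{-1}\preceq\frac{\sigma^2D^2}{4\epsilon}\,\bar H^{-1},$$
and the lower bound on $\bar H$ completes the proof. □

### A.6 Proof of Theorem 4

**Curvature.** The loss and the regret are invariant under affine changes of the decision coordinates. Choose coordinates in which the analytic centre of $X$ is zero and the barrier Hessian there is $I$. After rescaling the slacks,
$$s_i=1-a_i^\top x,\qquad\sum_ia_i=0,\qquad\sum_ia_ia_i^\top=I.$$
On $X$ the slacks are nonnegative and sum to $k$. So $|x|^2=\sum_is_i^2-k\le k^2$, and $\|w\|_X\le2k|w|$.

At $x=\nabla z_\beta(w)$, optimality reads $w+\beta\sum_ia_i/s_i=0$. Taking the inner product with $x$ and using $\sum_is_i=k$,
$$\sum_i(s_i+1/s_i-2)=-w^\top x/\beta\le\|w\|_X/\beta.$$
Every summand is nonnegative, so $1/s_i\le2+\|w\|_X/\beta$. Differentiating the optimality condition gives
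$$-\nabla^2z_\beta(w)=\frac1\beta\Big(\sum_i\frac{a_ia_i^\top}{s_i^2}\Big)^{-1}\succeq\frac{\beta}{(2\beta+\|w\|_X)^2}\,I.\tag{10}$$

**The empirical risk.** Call an observation *good* if $\|e_i\|_X\le2R$. This has conditional probability at least $\frac12$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Take independent positive semidefinite $q_0\times q_0$ matrices of norm at most $B^2$, whose expected sum has least eigenvalue at least $\mu$. Their sum has least eigenvalue at least $\mu/2$, except with probability $q_0e^{-\mu/(8B^2)}$. With $\mu=n/2$, this gives $n^{-1}\sum_{\rm good}\phi_i\phi_i^\top\succeq I/4$, except with probability $q_0e^{-n/(16B^2)}$.

On the ball $|\theta-\theta_0|\le R/(4kB)$, every good observation has $\|2\Theta\phi_i-c_i\|_X\le4R$. By (10), the empirical risk is $\kappa$-strongly convex on this ball, with $\kappa=\beta/(2\beta+4R)^2$.

**The minimiser.** By symmetry, the empirical gradient at $\theta_0$ averages centred terms, each of norm at most $4k|\phi_i|$. By Markov's inequality, its norm is at most $4k\sqrt{q_0/(n\eta)}=\kappa r_n/(2k)$ with probability at least $1-\eta$.

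The hypothesis on $r_n$ places the radius $r_n/(2k)$ strictly inside the ball. Beyond that radius, the derivative along every ray from $\theta_0$ is positive, by strong convexity inside the ball and convexity outside it. Thus $|\hat\theta-\theta_0|\le r_n/(2k)$, and
$$\mathcal R(\hat\theta)\le\mathbb E_\phi\|(\hat\Theta-\Theta_0)\phi\|_X\le2k\,|\hat\theta-\theta_0|\le r_n.\qquad\square$$
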